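# Lebesgue Constants, Dimension and Consistency of Kernel Interpolation

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel interpolation, also known as kriging, noise-free Gaussian process regression or ridgeless kernel regression, predicts by a signed combination of the observed labels. The largest total weight it can use is its *Lebesgue constant*. On an interval there are kernels for which this constant is bounded over all designs. Whether any such kernel exists in several variables has remained open. The question arises both in the consistency theory of kriging and in the representer theorem for $\ell^1$-regularized kernel methods.

We show that no such kernel exists, and we determine the unavoidable growth. For every continuous strictly positive definite kernel, the worst Lebesgue constant of $n$ points grows faster than $\log n$ in dimension two, and faster than $\sqrt n$ in dimension three or more. Neither rate can be improved. It follows that, in dimension at least two, every kernel has a continuous target and a dense design on which its interpolants diverge. In dimension at least three, every kernel has a noiseless i.i.d. regression problem on which its expected risk is unbounded.

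## 1. Introduction

Fitting data by the function of least norm in a reproducing kernel Hilbert space (RKHS) is one of the basic procedures of machine learning. It gives the posterior mean of a Gaussian process under exact observations, and it is the limit of kernel ridge regression as the penalty vanishes. Formally, let $k$ be a continuous strictly positive definite kernel on a compact metric space $X$. Given the values of $f$ on a finite *design* $A\subset X$, the prediction at $x$ is
$$
s_Af(x)=\sum_{a\in A}\lambda_a(x)f(a),\qquad\text{where}\qquad \sum_{a\in A}\lambda_a(x)k(a,b)=k(x,b),\quad b\in A. \tag{1}
$$
Its stability is measured by the Lebesgue constant
$$
\Lambda_n(k):=\sup_{|A|\le n}\ \sup_{x\in X}\ \sum_{a\in A}|\lambda_a(x)|. \tag{2}
$$
This is the largest prediction that can result from $n$ labels in $[-1,1]$. The supremum over designs reflects the fact that a learner seldom chooses its inputs.

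The Laplacian kernel $e^{-|x-y|}$ on $[0,1]$ has $\Lambda_n=1$ for all $n$ (Song et al., 2013). It is natural to ask whether some kernel on $[0,1]^d$, however rough or non-stationary, keeps (2) bounded, and if not, how slowly (2) can grow. Section 1.1 describes our answer, and Section 1.2 describes its consequences for consistency.

### 1.1 Contribution 1: The optimal growth of Lebesgue constants

Earlier work on (2) restricts either the design or the kernel.

**Regular designs:** For quasi-uniform points, De Marchi and Schaback (2010) obtained an $O(\sqrt n)$ bound for kernels of Sobolev type. Hangelbroek et al. (2010) obtained a bound independent of $n$ for certain Sobolev kernels on compact manifolds. These bounds depend on the regularity of the design.

**Arbitrary designs:** Song et al. (2013) studied kernel expansions penalized by the $\ell^1$ norm of their coefficients. They showed that an exact representer theorem holds precisely when $\Lambda_n\le1$, and that a weaker bound on $\Lambda_n$ gives a relaxed one. Their examples for the exact theorem are univariate, and they left the search for further kernels satisfying either condition as an open question. Lin et al. (2019) showed that the Gaussian and the multivariate exponential kernel violate $\Lambda_n\le1$. Wang et al. (2026) study related constants for $\ell^p$ penalties. We know of no published lower bound on the growth of (2) that covers all kernels.

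Theorem 1 gives such a bound: $\Lambda_n/\log n\to\infty$ if $\dim X\ge2$, and $\Lambda_n/\sqrt n\to\infty$ if $\dim X\ge3$. It remains true when the size of the interpolant is measured on average over $x$. Theorem 2 constructs kernels showing that both rates are optimal.

The lower bound comes from embedding signed measures in the RKHS. We place positive and negative mass on the two halves of a thin slab. A small Lebesgue constant forces the embedding of every such measure to be long. Plancherel's theorem shows that, on average over the position and direction of the slab, the embedding is short.

### 1.2 Contribution 2: Inconsistency without noise

Yakowitz and Szidarovszky (1985) claimed that, under a spectral condition on the kernel, kriging converges to every continuous target at every limit point of the design. Vazquez and Bect (2010) found the argument to be in error. They reduced the claim to the boundedness of the weights in (1), which they left open. In a different direction, Rakhlin and Zhai (2019) and Buchholz (2022) proved that interpolation with Laplacian and Sobolev kernels is inconsistent in fixed dimension. Their results rely on label noise.

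Theorem 9 shows that the conclusion of Yakowitz and Szidarovszky fails for every kernel when $d\ge2$. This is a counterpart of the theorem of Faber (1914) on polynomial interpolation: there no choice of nodes works for all targets, and here no choice of kernel works for all designs and targets. Theorem 10 shows that when $d\ge3$ every kernel also fails for i.i.d. inputs and exact labels, with the risk measured under the sampling distribution.

In summary, the contributions are:

- (a) sharp lower bounds on the growth of (2), valid for all kernels;
- (b) the non-existence of universally consistent multivariate kernel interpolation, even without noise.

Table 1 collects the results. Section 2 fixes notation, and two auxiliary lemmas are proved in Appendix A.

| $d$ | Lower bound for every kernel | Attained by some kernel | Some kernel converges for all continuous targets and dense designs |
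|---|---|---|---|
| $1$ | $\Lambda_n\ge1$ | $\Lambda_n=1$ (known) | yes |
| $2$ | $\Lambda_n/\log n\to\infty$ | $\Lambda_n\le M_n\log n$ for infinitely many $n$ | no |
| $\ge3$ | $\Lambda_n/\sqrt n\to\infty$ | $\Lambda_n\le M_n\sqrt n$ for all large $n$ | no |

*Table 1: Summary of results on $[0,1]^d$. Here $M_n$ is any prescribed sequence tending to infinity.*

## 2. Definitions & Notation

Throughout, $X$ is a compact metric space and $\dim X$ is its covering dimension, so that $\dim[0,1]^d=d$. The space $C(X)$ carries the uniform norm $\|\cdot\|_\infty$. For a finite signed measure $\mu$, we write $|\mu|$ for its variation and $\|\mu\|$ for the total mass of $|\mu|$. Measures on a finite set are identified with vectors, and $\|\cdot\|$ is then the $\ell^1$ norm.

**Kernels and embeddings:** A *kernel* always means a continuous, symmetric, strictly positive definite function on $X\times X$. Its RKHS $\mathcal H$ is separable and contained in $C(X)$. We use the embedding of finite signed measures studied by Sriperumbudur et al. (2010, Appendix A):
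$$
K\mu:=\int_Xk(\cdot,x)\,d\mu(x)\in\mathcal H,\qquad \langle f,K\mu\rangle_{\mathcal H}=\int_Xf\,d\mu\quad\text{for } f\in\mathcal H. \tag{3}
$$

**Interpolation:** The function $s_Af$ is the unique element of $\operatorname{span}\{k(\cdot,a):a\in A\}$ that agrees with $f$ on $A$. On $\mathcal H$, the map $s_A$ is the orthogonal projection onto this span. For a probability measure $Q$, put
$$
\Lambda_n(k,Q):=\sup\Big\{\int_X|s_Af|\,dQ:\ |A|\le n,\ \|f\|_\infty\le1\Big\}\ \le\ \Lambda_n(k).
$$

**Potentials and networks:** Let $B$ be a finite set, and let $\mathcal M_0(B)$ be the space of measures on $B$ whose weights sum to zero. For a symmetric matrix $V$ with zero diagonal, the *potential* and *energy* of $\mu\in\mathcal M_0(B)$ are
$$
U_V\mu:=-V\mu,\qquad \mathcal E_V(\mu):=-\mu^TV\mu .
$$
When $B\subset\mathbb R^d$, a function $v$ with $v(0)=0$ stands for the matrix $V_{yz}=v(|y-z|)$. In that case $U_v\mu=-\sum_y\mu_y\,v(|\cdot-y|)$ is defined on all of $\mathbb R^d$.

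A *network* on $B$ is an operator $(Lh)(y)=\sum_zc_{yz}(h(y)-h(z))$ with conductances $c_{yz}=c_{zy}\ge0$ and $c_{yy}=0$. Double sums run over ordered pairs.

## 3. Growth of Lebesgue Constants

Section 3.1 states the bounds. The lower bounds are proved in Section 3.2, and the upper bounds in Sections 3.3 and 3.4.

### 3.1 Main results

**Theorem 1 (Lower bounds).** *Let $k$ be any kernel on $X$, and let $Q$ be any probability measure with support $X$.*

- *(a) If $\dim X\ge2$, then $\Lambda_n(k,Q)/\log n\to\infty$.*
- *(b) If $\dim X\ge3$, then $\Lambda_n(k,Q)/\sqrt n\to\infty$.*

**Theorem 2 (Upper bounds).** *Let $M_n\to\infty$.*

- *(a) There is a kernel on $[0,1]^2$ with $\Lambda_n(k)\le M_n\log n$ for infinitely many $n$.*
- *(b) For every $d$, there is a kernel on $[0,1]^d$ with $\Lambda_n(k)\le M_n\sqrt n$ for all large $n$.*

Together with the univariate Laplacian kernel, the two theorems give the following.

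**Corollary 3.** *A kernel on $[0,1]^d$ with bounded Lebesgue constants exists if and only if $d=1$. For $d\ge3$ and a positive sequence $b_n$, a kernel with $\Lambda_n(k)=O(b_n)$ exists if and only if $b_n/\sqrt n\to\infty$.*

**Remark 4.** (a) The kernel in Theorem 1 need not be smooth, stationary or universal.

(b) Given a signed measure $\nu$, let $\mu$ be the measure on $A$ with $K\mu=K\nu$ on $A$. By (1), $\mu_a=\int\lambda_a\,d\nu$. Hence $\Lambda_n(k)$ is the best constant in the inequality $\|\mu\|\le\beta_n\|\nu\|$ for $|A|\le n$. This inequality is the relaxed $\ell^1$ representer theorem: restricting an expansion to the data points costs at most a factor $\beta_n$. For $d\ge3$, Corollary 3 therefore identifies all attainable growth rates of $\beta_n$.

### 3.2 Lower bounds: thin slabs

We begin with an inequality that converts a short embedding into a large interpolant.

**Lemma 5.** *Let $h=K\nu$, and let $\mu$ be supported on a finite set $A$. Then*
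$$
\Big(\int h\,d\mu\Big)^2\le\|K\mu\|_{\mathcal H}^2\int|s_Ah|\,d|\nu| .
$$

**Proof.** Since $h=s_Ah$ on $A$, (3) gives $\int h\,d\mu=\langle s_Ah,K\mu\rangle_{\mathcal H}$. Since $s_A$ is an orthogonal projection, $\|s_Ah\|_{\mathcal H}^2=\langle s_Ah,h\rangle_{\mathcal H}=\int s_Ah\,d\nu$. The Cauchy–Schwarz inequality completes the proof. ∎

Theorem 1 is immediate from the next proposition. Its randomized form is needed in Section 4.

**Proposition 6.** *Let $m\in\{2,3\}$ and $\dim X\ge m$. Put $b_n=\log n$ if $m=2$, and $b_n=\sqrt n$ if $m=3$. The following holds for every probability measure $Q$ with support $X$, and also for some finitely supported $Q$.*

*There are numbers $M_n\to\infty$, finitely supported probability measures $\pi_n$, and functions $g_n\in C(X)$ with $\|g_n\|_\infty\le1$, such that for large $n$ an i.i.d. sample of size $n$ from $\pi_n$ has the following property with probability at least $1/2$: every $A\subset\operatorname{supp}\pi_n$ that contains the sample satisfies*
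$$
\int|s_Ag_n|\,dQ\ge M_nb_n .
$$

**Proof.** Below, $c$ and $C$ are positive constants that do not depend on $n$ or on the slab.

*Step 1: coordinates.* Let $\mathbb B$ be the closed unit ball of $\mathbb R^m$. Lemma 12 (Appendix A) provides functions $f_i=K\nu_i$, $0\le i\le m$, and a Borel map $\zeta:\mathbb B\to X$ with
$$
f_0(\zeta(z))\ge1,\qquad f_i(\zeta(z))=z_i\,f_0(\zeta(z))\quad(1\le i\le m).
$$

If $Q$ has support $X$, we take the $\nu_i$ among the measures with bounded $Q$-density. Their embeddings are dense, because an element of $\mathcal H$ orthogonal to all of them vanishes $Q$-almost everywhere, and hence everywhere. For the second case, we take the $\nu_i$ finitely supported and let $Q$ be proportional to $\sum_i|\nu_i|$. In both cases $\sum_i|\nu_i|\le CQ$.

Define $\Phi(z)=k(\cdot,\zeta(z))/f_0(\zeta(z))$ on $\mathbb B$, and $\Phi=0$ elsewhere. This map is bounded and Borel, so $\Phi\in L^1\cap L^2(\mathbb R^m;\mathcal H)$.

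*Step 2: slabs.* Let $\theta\in S^{m-1}$, $|t|\le\frac14$ and $0<\varepsilon\le\frac14$. Put $h=\sum_{i\ge1}\theta_if_i-tf_0$. Then $h=K\nu$ with $|\nu|\le CQ$, we have $\|h\|_{\mathcal H}\le C$, and
$$
\langle h,\Phi(z)\rangle_{\mathcal H}=\theta\cdot z-t,\qquad z\in\mathbb B.
$$
Let $z$ be uniform on the slab $T=\{z\in\mathbb B:|\theta\cdot z-t|\le\varepsilon\}$, and set
$$
D=\mathbb E\big[\operatorname{sign}(\theta\cdot z-t)\,\Phi(z)\big].
$$
The sections of $T$ orthogonal to $\theta$ have measure at least $1$, and any two of these measures differ by a factor of at most $4/3$. Therefore
$$
\operatorname{vol}(T)\ge\varepsilon,\qquad \langle h,D\rangle_{\mathcal H}=\mathbb E|\theta\cdot z-t|\ge\frac\varepsilon4,\qquad |h|\le\varepsilon\|f_0\|_\infty\ \text{ on }\zeta(T). \tag{4}
$$

*Step 3: averaging over slabs.* This step is the smoothing property of the Radon transform (see Natterer, 1986), applied to $\Phi$. Let $\psi(r)=\operatorname{sign}(r)\mathbf 1_{\{|r|\le1\}}$. For all $t\in\mathbb R$ and $\varepsilon>0$, define
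$$
W_\varepsilon(\theta,t)=\frac1\varepsilon\int\psi\Big(\frac{\theta\cdot z-t}{\varepsilon}\Big)\Phi(z)\,dz,\qquad 
I(\varepsilon)=\int_{S^{m-1}}\!\int_{\mathbb R}\|W_\varepsilon(\theta,t)\|_{\mathcal H}^2\,dt\,d\theta .
$$
By (4), $\|D\|_{\mathcal H}\le\|W_\varepsilon(\theta,t)\|_{\mathcal H}$. The set $S^{m-1}\times[-\frac14,\frac14]$ has measure greater than $1$. So for each $\varepsilon\le\frac14$ we can choose $(\theta,t)$ in this set with
$$
\|D\|_{\mathcal H}^2\le I(\varepsilon). \tag{5}
$$

Write $\hat f(\xi)=\int e^{-i\xi\cdot z}f(z)\,dz$. The Fourier transform of $W_\varepsilon(\theta,\cdot)$ at $r$ is $\hat\psi(-\varepsilon r)\hat\Phi(r\theta)$. Plancherel's theorem and polar coordinates give
$$
I(\varepsilon)=\frac1\pi\int_{\mathbb R^m}\frac{|\hat\psi(\varepsilon|\xi|)|^2}{|\xi|^{m-1}}\,\|\hat\Phi(\xi)\|_{\mathcal H}^2\,d\xi,
\qquad |\hat\psi(s)|\le\min\Big(|s|,\frac4{|s|}\Big).
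$$
Moreover, $\hat\Phi\in L^2$ and $\int_0^\infty|\hat\psi(\varepsilon|\xi|)|^2\varepsilon^{-2}d\varepsilon=C|\xi|$. Hence
$$
\int_0^\infty\frac{I(\varepsilon)}{\varepsilon}\,\frac{d\varepsilon}{\varepsilon}<\infty\quad\text{if }m=2,\qquad\qquad I(\varepsilon)\le C\varepsilon^2\quad\text{if }m=3. \tag{6}
$$

Let $\gamma_n\to0$ be the sequence that Lemma 13 (Appendix A) assigns to the compact set $\{r\,k(\cdot,x):|r|\le1,\ x\in X\}$. We claim that there are $\varepsilon_n$ with
$$
\sqrt{\gamma_n/n}=o(\varepsilon_n),\qquad I(\varepsilon_n)/\varepsilon_n+\varepsilon_n=o(1/b_n). \tag{7}
$$
If $m=3$, take $\varepsilon_n=\gamma_n^{1/4}n^{-1/2}$. If $m=2$, the interval $[n^{-1/2},n^{-1/4}]$ has measure $\frac14\log n$ with respect to $d\varepsilon/\varepsilon$, and its contribution to the integral in (6) tends to zero. It therefore contains a suitable $\varepsilon_n$.

*Step 4: sampling.* Take $\varepsilon=\varepsilon_n$, and $(\theta,t)$ as in (5). By the law of large numbers in $\mathcal H$, we can replace the uniform distribution on $T$ by a finitely supported distribution on $T$, while changing $D$ by at most $\varepsilon/n$. Let $\pi_n$ be the image of this distribution under $\zeta$.

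By Lemma 13, Markov's inequality and (7), with probability at least $1/2$ the sample supports a measure $\mu$ with
$$
\|K\mu-D\|_{\mathcal H}\le\varepsilon/n+\sqrt{2\gamma_n/n}=o(\varepsilon).
$$
For large $n$, (4) and (5) then give $\int h\,d\mu\ge\varepsilon/8$ and $\|K\mu\|_{\mathcal H}^2\le2I(\varepsilon)+2\varepsilon^2$.

Let $g_n$ be the function $h/(\varepsilon\|f_0\|_\infty)$ truncated to $[-1,1]$. By (4), the truncation has no effect on $\operatorname{supp}\pi_n$. For every $A$ as in the statement, Lemma 5 yields
$$
\int|s_Ag_n|\,dQ\ \ge\ \frac c\varepsilon\cdot\frac{\varepsilon^2}{I(\varepsilon)+\varepsilon^2}\ =\ \frac{c}{I(\varepsilon)/\varepsilon+\varepsilon}.
$$
The result follows from (7). ∎

### 3.3 Upper bounds: comparison with networks

When the inverse Gram matrix comes from an electrical network, the interpolation weights are nonnegative and sum to at most one. Ultrametric matrices are a classical example (Dellacherie et al., 2014). We need an approximate version of this property.

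Let $V$ be symmetric, zero on the diagonal and positive elsewhere, and let $0\le\eta<1$. We call a network $L$ an *$\eta$-model* of $V$ if
$$
\|LU_V\mu-\mu\|\le\eta\|\mu\|\qquad\text{for all }\mu\in\mathcal M_0(B).
$$
It suffices to check this for $\mu=\delta_y-\delta_z$, because the unit ball of $\mathcal M_0(B)$ is the convex hull of the measures $\frac12(\delta_y-\delta_z)$. The next lemma adapts Foster's identity (Foster, 1949) and Kron reduction (see Dörfler and Bullo, 2013).

**Lemma 7.** *Let $L$ be an $\eta$-model of $V$ on $B$, where $N=|B|\ge2$.*

- *(a) $\sum_{y,z}c_{yz}V_{yz}\le2N$. Consequently, $\|Lh\|\le2N\max_{y\ne z}|h(y)-h(z)|/V_{yz}$ for every $h$.*
- *(b) Let $x\in B$ and $S=B\setminus\{x\}$. There are a network $L'$ on $S$ and an $\ell^1$-contraction $\Pi:\mathbb R^B\to\mathbb R^S$, equal to the identity on $\mathbb R^S$, such that for every $h$*
$$
L'(h|_S)=\Pi Lh,\qquad (h|_S)^TL'(h|_S)\le h^TLh .
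$$
*In particular, $L'$ is an $\eta$-model of the restriction of $V$ to $S$.*

**Proof.** (a) The sum is the trace of $-LV$. This matrix maps $\mathbb R^B$ into $\mathcal M_0(B)$, where its eigenvalues have modulus at most $1+\eta$. The second claim follows from $\|Lh\|\le\sum_{y,z}c_{yz}|h(y)-h(z)|$.

(b) The operator $LU_V$ is invertible on $\mathcal M_0(B)$, so $c_x:=\sum_zc_{xz}>0$. Let $\Pi$ distribute the mass at $x$ over $S$ in the proportions $c_{xz}/c_x$. Put $c'_{yz}=c_{yz}+c_{xy}c_{xz}/c_x$ for $y\neq z$. Expanding both sides gives the identity, and shows that the two quadratic forms differ by $(Lh)(x)^2/c_x$. ∎

Small powers of the distance have such models. In the plane, the exponent only needs to be logarithmically small.

**Proposition 8.** *Let $u(r)=\sum_i\tau_ir^{\beta_i}$, where $\tau_i>0$, $\sum_i\tau_i<\infty$ and $0<\beta_i\le\alpha\le\frac14$. Let $B\subset\mathbb R^d$ have $N\ge3$ points.*

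- *(a) If $\alpha\le1/(8N^2)$, then $u$ has a $\frac14$-model on $B$.*
- *(b) There are absolute constants $c_0\in(0,\frac14]$ and $C$ with the following property. If $d=2$, $B\subset\{|x|\le2\}$ and $\alpha\le c_0/\log N$, then $u$ has a $\frac14$-model $L$ on $B$ that also satisfies*
$$
\|Lp\|\le C\|p\|_*/u'(1),\qquad p\in C^2(\mathbb R^2).
$$
*Here $\|p\|_*$ is the supremum of the absolute values of the first and second partial derivatives of $p$.*

**Proof.** (a) Let $\rho(y,z)$ be the least possible length of the longest step in a chain of points of $B$ from $y$ to $z$. This is an ultrametric, and $\rho(y,z)\le|y-z|\le N\rho(y,z)$.

The ultrametric $2u\circ\rho$ is the path distance between the leaves of a weighted tree, namely its dendrogram. Give each edge the reciprocal of its length as conductance, and let $V$ be half the path distance. The potential $U_V(\delta_y-\delta_z)$ drives a unit current along the path from $y$ to $z$, and no current elsewhere. So the tree is a $0$-model of $V$. Removing its inner vertices by Lemma 7(b) gives a $0$-model $L$ of $u\circ\rho$ on $B$.

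Put $h_z(y)=u(|y-z|)-u(\rho(y,z))$. We claim that
$$
|h_z(y)-h_z(y')|\le\alpha N\,u(t),\qquad t:=\rho(y,y').
$$
If $\rho(y,z)$ and $\rho(y',z)$ are both at most $t$, then both values of $h_z$ lie in $[0,(N^\alpha-1)u(t)]$, and $N^\alpha-1\le\alpha N$. Otherwise $\rho(y,z)=\rho(y',z)>t$. The claim then follows from $|y-y'|\le Nt$ and from the bound $u'(r)\le\alpha u(t)/t$ for $r\ge t$.

Lemma 7(a) now gives $\|Lh_z\|\le2\alpha N^2\le\frac14$. Since $LU_u\mu-\mu=-\sum_z\mu_zLh_z$, the network $L$ is a $\frac14$-model of $u$.

(b) Put $a(r)=ru'(r)$ and $\beta(r)=ra'(r)/a(r)$. Then $0<\beta\le\alpha$, and $\beta$ is nondecreasing because $\log a$ is a convex function of $\log r$. In particular, $1\le a(r)/a(r')\le(r/r')^\alpha$ for $r\ge r'$. Define a conductivity on $\mathbb R^2\setminus B$ by
$$
\sigma(x)=\frac1{2\pi\,a(\Theta(x)^{-2})},\qquad \Theta(x)=\sum_{y\in B}|x-y|^{-1/2}.
$$
Near $y\in B$ we have $\sigma(x)\sim1/(2\pi a(|x-y|))=O(|x-y|^{-\alpha})$.

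*Step 1: the network.* Put $\mathcal D(f,g)=\int\sigma\,\nabla f\cdot\nabla g$. Let $\mathcal C$ be the space of bounded continuous functions on $\mathbb R^2$ that are locally Lipschitz off $B$ and have $\mathcal D(f,f)<\infty$. The infimum of $\mathcal D(f,f)$ over all $f\in\mathcal C$ with $f|_B=\varphi$ is a quadratic form $\varphi^TL\varphi$. It vanishes on constants, and it does not increase when $\varphi$ is replaced by $|\varphi|$. Hence the rows of $L$ sum to zero and its off-diagonal entries are nonpositive, so $L$ is a network.

Let $f_l$ be a minimizing sequence for $\varphi$, truncated so that $\|f_l\|_\infty\le\|\varphi\|_\infty$. For $g\in\mathcal C$ and $t\in\mathbb R$,
$$
\mathcal D(f_l+tg,f_l+tg)\ge(\varphi+tg|_B)^TL(\varphi+tg|_B).
$$
Letting $l\to\infty$, and then $t\to0$ from either side, shows that $\mathcal D(f_l,g)\to\varphi^TLg$. So, for any measure $\mu$ on $B$ and any $\chi\in L^1(\mathbb R^2)$,
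$$
\mathcal D(f,g)=\int f\,d\mu+\int f\chi\,dx\ \ \text{for all }f\in\mathcal C\quad\Longrightarrow\quad\|Lg-\mu\|\le\|\chi\|_{L^1}. \tag{8}
$$

*Step 2: a variation estimate.* Fix $y\in B$ and put $u_y=u(|\cdot-y|)$. Use polar coordinates $(r,\vartheta)$ about $y$. List the other points as $y_1,\dots,y_{N-1}$, at distances $r_1\le\dots\le r_{N-1}$ from $y$. Set
$$
q_i=\Big(\frac r{|x-y_i|}\Big)^{1/2},\qquad G=1+\sum_iq_i=r^{1/2}\Theta,\qquad \omega=\frac{a(r)}{a(r/G^2)}\in[1,G^{2\alpha}].
$$
The field $\sigma\nabla u_y$ is radial, with magnitude $\omega/(2\pi r)$. Its divergence off $B$ is therefore $\partial_r\omega/(2\pi r)$. We have
$$
\frac{\partial_r\omega}{\omega}=\frac{\beta(r)-\beta(r/G^2)}{r}+2\beta(r/G^2)\frac{\partial_rG}{G},
$$
and the first term on the right is nonnegative.

The function $q_i$ increases in $r$ for $r\le r_i$. For $r>r_i$ we have $q_1,\dots,q_i\ge2^{-1/2}$, so that $G\ge(i+1)/\sqrt2$. The negative part of $\partial_r\omega$ thus satisfies
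$$
(\partial_r\omega)^-\le2\alpha G^{2\alpha-1}\sum_i(\partial_rq_i)^-\le2\sqrt2\,\alpha N^{2\alpha}\sum_i\frac{|\partial_rq_i|\,\mathbf 1_{\{r>r_i\}}}{i+1}.
$$
By scaling and rotation, $C_0:=\frac1{2\pi}\int_0^{2\pi}\!\int_{r_i}^\infty|\partial_rq_i|\,dr\,d\vartheta$ is an absolute constant. It is finite because the integrand is $O(|x-y_i|^{-3/2})$ near $y_i$ and $O(r^{-2})$ at infinity.

On each ray that misses the points $y_i$, we have $\omega(0+)=1$ and $\limsup_{r\to\infty}\omega\le N^{2\alpha}$. The total variation of $\omega$ is its net increase plus twice its negative variation. Hence
$$
\int_{\mathbb R^2\setminus B}|\operatorname{div}(\sigma\nabla u_y)|\,dx\le N^{2\alpha}-1+4\sqrt2\,C_0\,\alpha N^{2\alpha}\log N\le\frac14, \tag{9}
$$
provided that $c_0$ is small enough.

*Step 3: the model property.* Let $g=U_u(\delta_y-\delta_z)=u_z-u_y$. This function is bounded. Its energy near $B$ is finite because $\int_0^1a(r)\,dr/r=u(1)$. At infinity, $|\nabla g|=O(a(r)/r^2)$ and $\sigma=O(1/a(r))$. Therefore $g\in\mathcal C$.

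For $f\in\mathcal C$, apply the divergence theorem to $f\sigma\nabla g$ on a large disc with small discs around $B$ removed. The outer boundary term tends to zero. The inner terms tend to $f(y)$ at $y$, to $-f(z)$ at $z$, and to zero at the other points. Thus
$$
\mathcal D(f,g)=f(y)-f(z)-\int_{\mathbb R^2\setminus B} f\operatorname{div}(\sigma\nabla g)\,dx .
$$
By (8) and (9), $\|Lg-(\delta_y-\delta_z)\|\le\frac12$. So $L$ is a $\frac14$-model.

*Step 4: smooth functions.* On $\{|x|\le3\}$ we have $\Theta\ge N/\sqrt5\ge1$. It follows that $\sigma\le\Theta^{2\alpha}/a(1)$ and $|\nabla\sigma|\le2\alpha\sigma|\nabla\Theta|/\Theta$ there. Consequently,
$$
\int_{|x|\le3}(\sigma+|\nabla\sigma|)\le\frac{CN^{2\alpha-1}}{a(1)}\int_{|x|\le3}(\Theta+|\nabla\Theta|)\le\frac{C}{u'(1)} .
$$
Let $g$ be $p-p(0)$ multiplied by a fixed smooth cutoff that equals $1$ on $\{|x|\le2\}$ and vanishes outside $\{|x|\le3\}$. Then $Lg=Lp$, and $\mathcal D(f,g)=-\int f\operatorname{div}(\sigma\nabla g)$ for all $f\in\mathcal C$. The required bound follows from (8) with $\mu=0$. ∎

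### 3.4 Upper bounds: construction of the kernels

**Proof of Theorem 2.** We will choose integers $3\le N_1<N_2<\cdots$ inductively. Put $\alpha_j=c_0/\log N_j$ for part (a), and $\alpha_j=1/(8N_j^2)$ for part (b). We always take $N_{j+1}$ large enough that $\alpha_{j+1}\le\alpha_j/2$. Define $t_j\in(0,1)$ by $t_j^{\alpha_j/2}=1/(16N_j)$, and set
$$
v_j(r)=(r^2+t_j^2)^{\alpha_j/2}-t_j^{\alpha_j},\qquad v=\sum_{j\ge1}2^{-j}v_j .
$$
With $o=(-1,0,\dots,0)\notin[0,1]^d$, let
$$
k(x,y)=v(|x-o|)+v(|y-o|)-v(|x-y|).
$$

Since $0\le v_j(r)\le\max(1,r)$, the function $k$ is continuous, and $k(x,x)\le E:=2(1+\sqrt d)$. Up to a positive factor, $v_j(r)$ equals
$$
\int_0^\infty(1-e^{-sr^2})\,e^{-st_j^2}s^{-1-\alpha_j/2}\,ds. \tag{10}
$$
Gaussian kernels are strictly positive definite, so $\mathcal E_{v_j}$ is positive definite on every $\mathcal M_0(B)$. Also, $\sum_{a,b}\lambda_a\lambda_bk(a,b)=\mathcal E_v\big(\sum_a\lambda_a(\delta_a-\delta_o)\big)$. Hence $k$ is a kernel.

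Fix $j$, a design $A$ with $1\le|A|=n\le N_j-2$, and a point $x\notin A$. (For $x\in A$, the weights have norm $1$.) Put $S=A\cup\{o\}$, $B=S\cup\{x\}$ and
$$
\mu=\delta_x-w,\qquad w=\delta_o+\sum_{a\in A}\lambda_a(x)(\delta_a-\delta_o).
$$
It suffices to bound $\|w\|$. The equations (1) say that $U_v\mu$ is constant on $S$. Since $s_A$ is an orthogonal projection, $\mathcal E_v(\mu)\le k(x,x)\le E$.

Split $v=v_<+v_\ge$ into its terms with index less than $j$ and at least $j$. Under either part, $\mu$ has energy at most $E$.

*Step 1: a model of $v_\ge$.* Let $u(r)=\sum_{i\ge j}2^{-i}r^{\alpha_i}$, and let $L$ be the $\frac14$-model of $u$ on $B$ given by Proposition 8. The function $e_i(r)=r^{\alpha_i}-v_i(r)$ satisfies $0\le e_i\le t_i^{\alpha_i}$ and $0\le e_i'\le\alpha_ir^{\alpha_i-1}$. Therefore
$$
|e_i(r)-e_i(r')|\le\min(t_i,|r-r'|)^{\alpha_i}\le t_i^{\alpha_i/2}|r-r'|^{\alpha_{i+1}}.
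$$
Summing over $i\ge j$, we find that $e=u-v_\ge$ satisfies $|e(r)-e(r')|\le u(|r-r'|)/(8N_j)$. By the triangle inequality and Lemma 7(a), $\|LU_e\mu'\|\le\frac14\|\mu'\|$ for all $\mu'\in\mathcal M_0(B)$. So $L$ is a $\frac12$-model of $v_\ge$.

*Step 2: reduction to a smooth function.* Let $p=U_{v_<}\mu$, and take $L'$ and $\Pi$ from Lemma 7(b). On $S$, the potential $U_{v_\ge}\mu$ differs from $-p$ by a constant. Hence $\Pi LU_{v_\ge}\mu=-L'p$, and
$$
\|w\|-1\le\|\Pi\mu\|\le\|L'p\|+\tfrac12\|\mu\|=\|L'p\|+\tfrac12(1+\|w\|).
$$
That is,
$$
\|w\|\le3+2\|L'p\|. \tag{11}
$$

By (10), $v_<(|z|)=\int(1-\cos\xi\cdot z)\,d\kappa(\xi)$ for a mixture $\kappa$ of Gaussian measures with $\int(|\xi|^2+|\xi|^4)\,d\kappa<\infty$. A partial derivative of $p$ of order $l\in\{1,2\}$ is bounded by $\int|\xi|^l|\hat\mu|\,d\kappa$. Moreover, $\int|\hat\mu|^2d\kappa=\mathcal E_{v_<}(\mu)\le E$. The Cauchy–Schwarz inequality gives $\|p\|_*\le C_j$, where $C_j$ depends only on $d$ and $N_1,\dots,N_{j-1}$.

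*Step 3: part (a).* By Proposition 8(b),
$$
\|L'p\|\le\|Lp\|\le CC_j/u'(1)\le CC_j2^j/\alpha_j .
$$
So (11) gives $\Lambda_{N_j-2}(k)\le C_j'\log N_j$, where $C_j'$ does not depend on $N_j$ or on any later choice. We choose $N_j$ so large that this bound is at most $M_n\log n$ at $n=N_j-2$.

*Step 4: part (b).* The operator $LU_{v_\ge}$ on $\mathcal M_0(B)$ is self-adjoint for the inner product defined by $\mathcal E_{v_\ge}$, and its eigenvalues are at most $\frac32$. With Lemma 7(b), this gives
$$
\sum_{y,z\in S}c'_{yz}(p(y)-p(z))^2\le2\,(U_{v_\ge}\mu)^TL\,(U_{v_\ge}\mu)\le3\,\mathcal E_{v_\ge}(\mu)\le3E .
$$
Since $L'$ is a $\frac14$-model of $u$ on $S$, Lemma 7(a) gives $\sum_{y,z\in S}c'_{yz}|y-z|^{\alpha_j}\le2^{j+2}n$.

Let $\delta=2^{-1/\alpha_j}$. If $|y-z|\ge\delta$, then $1\le2|y-z|^{\alpha_j}$. If $|y-z|<\delta$, then $|y-z|\le2\delta|y-z|^{\alpha_j}$. We apply the Cauchy–Schwarz inequality to the pairs of the first kind, and the Lipschitz bound on $p$ to those of the second kind:
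$$
\|L'p\|\le\sum_{y,z\in S}c'_{yz}|p(y)-p(z)|\le\sqrt{3E\,2^{j+3}n}+\sqrt d\,C_j\,2^{j+3}N_j\,2^{-8N_j^2}.
$$
Choose $N_j$ so large that the last term is at most $1$. By (11), there is then a constant $C(d)$ such that
$$
\Lambda_n(k)\le C(d)\,2^{j/2}\sqrt n\qquad\text{for }n\le N_j-2 .
$$
Require in addition that $M_n\ge C(d)2^{(j+1)/2}$ for all $n>N_j-2$. For $N_j-2<n\le N_{j+1}-2$, the bound with index $j+1$ then gives $\Lambda_n(k)\le M_n\sqrt n$. ∎

## 4. Consistency of Kernel Interpolation

Section 3.2 produces a separate bad design for each $n$. To obtain inconsistency, we must combine these designs into one growing data set. In this section $X=[0,1]^d$.

Given a finite set $A_0$, let $k_0(\cdot,y)=k(\cdot,y)-s_{A_0}k(\cdot,y)$ be the posterior covariance. Its Gram matrices on $X\setminus A_0$ are Schur complements of Gram matrices of $k$. So $k_0$ is a kernel on every closed cube $Y\subset X\setminus A_0$. Let $s^0_A$ denote interpolation with $k_0$. Uniqueness of the interpolant gives
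$$
s_{A_0\cup A}\,g=s^0_A\,g\qquad\text{whenever }A\subset Y\text{ and }g|_{A_0}=0. \tag{12}
$$
By Tietze's theorem, every function in $C(Y)$ extends to a function in $C(X)$ that has the same norm and vanishes on $A_0$.

### 4.1 Dense designs

**Theorem 9.** *Let $d\ge2$, let $k$ be any kernel on $X$, and let $Q$ be a probability measure with support $X$. There are a dense sequence of distinct points $x_1,x_2,\dots$, a point $x\in X$ and a function $f\in C(X)$ such that, with $A_n=\{x_1,\dots,x_n\}$,*
$$
\limsup_{n\to\infty}|s_{A_n}f(x)-f(x)|=\infty\qquad\text{and}\qquad\limsup_{n\to\infty}\int|s_{A_n}f-f|\,dQ=\infty .
$$

**Proof.** We build the sequence in blocks, together with nested closed cubes $Y_j$, starting from $Y_0=X$. At stage $j$, let $A_0$ consist of the points chosen so far, and take a closed cube $Y\subset Y_{j-1}\setminus A_0$.

Apply Theorem 1(a) to $k_0$ and the normalized restriction of $Q$ to $Y$. By (12), there are a finite set $A\subset Y$ and a function $g_j\in C(X)$ with $\|g_j\|_\infty\le1$ such that
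$$
\int_Y|s_{A_0\cup A}\,g_j|\,dQ>j .
$$
By continuity, $|s_{A_0\cup A}\,g_j|>j$ on some closed cube $Y_j\subset Y$. Append the points of $A$ to the sequence, followed by the first unused point of a fixed countable dense set.

Let $x\in\bigcap_jY_j$. The functionals $f\mapsto s_{A_n}f(x)$ have unbounded norms, and so do the operators $s_{A_n}:C(X)\to L^1(Q)$. By the Banach–Steinhaus theorem, each family is unbounded on a residual subset of $C(X)$. Any $f$ in the intersection of the two subsets has the required properties. ∎

### 4.2 Random designs

For an i.i.d. sample of size $N$ from a distribution $P$, let $\hat s_Nf$ be the interpolant of $f$ on the set of sampled points.

**Theorem 10.** *Let $d\ge3$, and let $k$ be any kernel on $X$. There are a probability measure $P$ and a function $f\in C(X)$ such that*
$$
\limsup_{N\to\infty}\ \mathbb E\int(\hat s_Nf-f)^2\,dP=\infty .
$$

**Proof.** We assign the mass of $P$ in stages. Before stage $j$, mass $1-w$ has been assigned, with finite support $A_0$, and $w>0$. Initially $w=1$ and $A_0=\emptyset$.

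Take a closed cube $Y\subset X\setminus A_0$. Apply Proposition 6 to $k_0$ on $Y$, with $m=3$ and a finitely supported $Q$. Extend each $g_n$ to $X$ so that it vanishes on $A_0$ and has norm at most $1$. For a large $n$, add the measure
$$
w(1-2/n)\,\pi_n+(w/n)\,Q,
$$
and leave mass $w/n$ for the later stages. Whatever those stages do, $P$ is a mixture of four components: the earlier mass, $\pi_n$, $Q$ and the later mass.

Draw $N=\lceil2n/w\rceil$ points, choosing a component first for each. As $n\to\infty$, the probability that the last two components are never chosen tends to $e^{-4}$. Given this event, with probability tending to $1$, every point of $A_0$ is drawn and $\pi_n$ is chosen at least $n$ times. Given all of this, the first $n$ draws from $\pi_n$ have the property in Proposition 6 with probability at least $1/2$.

So for large $n$, with probability at least $e^{-4}/3$, (12) gives
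$$
\int(\hat s_Ng_n)^2\,dP\ge\frac wn\Big(\int|\hat s_Ng_n|\,dQ\Big)^2\ge wM_n^2 .
$$
Fix such an $n\ge j+2$ with $e^{-4}wM_n^2/3\ge j$, and go on to the next stage. The unassigned mass tends to zero, so $P$ is a probability measure.

The functionals $R_N(f)=\mathbb E\int(\hat s_Nf)^2dP\in[0,\infty]$ are convex, even and homogeneous of degree two. They are lower semicontinuous on $C(X)$ by Fatou's lemma. Suppose that $\limsup_NR_N(f)<\infty$ for every $f$. Then the closed sets
$$
\{f:R_N(f)\le i\text{ for all }N\ge i\},\qquad i\in\mathbb N,
$$
cover $C(X)$. By Baire's theorem, one of them has an interior point. Being convex and symmetric, it contains a ball about $0$. This contradicts the construction.

Hence $\limsup_NR_N(f)=\infty$ for some $f\in C(X)$. Since $f$ is bounded, the theorem follows. ∎

**Remark 11.** (a) Theorem 10 uses the full strength of the lower bound. A sample of size $n$ can miss a set of mass of order $1/n$, and the interpolant on that set is of larger order than $\sqrt n$.

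(b) Theorem 9 fails for $d=1$. Along a dense design, $s_{A_n}f\to f$ in $\mathcal H$ for every $f\in\mathcal H$. The Laplacian kernel has $\Lambda_n=1$, and its RKHS is dense in $C([0,1])$ (Sriperumbudur et al., 2010). Its interpolants therefore converge uniformly for every continuous target.

## 5. Conclusions & Discussion

We have shown that the best worst-case stability available to kernel interpolation on a cube is determined by the dimension. Bounded Lebesgue constants are possible only on the interval. The critical growth is $\log n$ in the plane and $\sqrt n$ in every higher dimension. As a result, no multivariate kernel admits a relaxed $\ell^1$ representer theorem with a bounded constant, and none interpolates all continuous functions consistently along all dense designs.

These results concern a fixed kernel and unrestricted designs. They are compatible with the known bounds for quasi-uniform points, and they do not cover kernels that are tuned to the data.

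Three finer questions remain. In the plane, we proved sharpness along a subsequence, and we do not know whether one kernel can satisfy the bound of Theorem 2(a) for all large $n$. We also do not know whether Theorem 10 holds for $d=2$. Finally, the distribution in Theorem 10 is discrete, and it would be interesting to obtain one with a density.

## Appendix A. Supplementary Results

We use three standard facts from dimension theory (Engelking, 1978).

- (D1) If a compact metric space is a finite union of closed sets of dimension less than $m$, then its dimension is less than $m$.
- (D2) Suppose that for every $\delta>0$, a compact metric space maps continuously onto a compact metric space of dimension less than $m$, with all fibres of diameter less than $\delta$. Then its dimension is less than $m$.
- (D3) The set of points of $\mathbb R^J$ with fewer than $m$ rational coordinates has dimension less than $m$, as do its subsets.

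The projection argument in the next proof is due to Nöbeling (1932).

**Lemma 12.** *Let $\dim X\ge m\ge1$, and let $\mathcal N$ be a linear space of finite signed measures such that $K\mathcal N$ is dense in $\mathcal H$. Then there are $f_0,\dots,f_m\in K\mathcal N$ and a Borel map $\zeta$ from the closed unit ball of $\mathbb R^m$ to $X$ such that $f_0(\zeta(z))\ge1$ and $f_i(\zeta(z))=z_if_0(\zeta(z))$ for $1\le i\le m$.*

**Proof.** At each point of $X$, some element of $K\mathcal N$ exceeds $1$. By compactness and (D1), there are $f_0\in K\mathcal N$ and a compact set $Y$ with $\dim Y\ge m$ on which $f_0\ge1$.

By strict positive definiteness, the vectors $k(\cdot,x)/f_0(x)$, $x\in Y$, are distinct. So the ratios $f/f_0$, $f\in K\mathcal N$, separate the points of $Y$. By compactness, finitely many of them separate all pairs at distance at least $\delta$. By (D2), some finite family of ratios therefore defines a map $F:Y\to\mathbb R^J$ with $\dim F(Y)\ge m$.

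Suppose that every projection of $F(Y)$ onto $m$ coordinates were nowhere dense. Baire's theorem would then give a translate of $F(Y)$ in which no point has $m$ rational coordinates, contradicting (D3). Hence some $m$ ratios $f_1/f_0,\dots,f_m/f_0$ map $Y$ onto a set containing a closed ball. After subtracting multiples of $f_0$ from $f_1,\dots,f_m$ and rescaling them, we may assume that this is the unit ball.

A continuous surjection between compact metric spaces has a Borel right inverse (Federer and Morse, 1943). Its restriction to the unit ball is the required map $\zeta$. ∎

The last lemma is an i.i.d. version of the stratified sampling argument of Makovoz (1996).

**Lemma 13.** *For every compact subset $\mathcal K$ of a Hilbert space, there are positive numbers $\gamma_n\to0$ with the following property. If $Z_1,\dots,Z_n$ are i.i.d. with any distribution on $\mathcal K$, then*
$$
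\mathbb E\,\operatorname{dist}\big(\mathbb EZ_1,\ \operatorname{span}\{Z_1,\dots,Z_n\}\big)^2\le\gamma_n/n .
$$

**Proof.** Let $R$ bound the norms of the elements of $\mathcal K$. Partition $\mathcal K$ into $J$ Borel cells of diameter at most $\delta$. Let $p_l$ be the probability of cell $l$, let $n_l$ be the number of sample points in it, and let $\bar Z_l$ be their average. We approximate $\mathbb EZ_1$ by $\sum_{l:\,n_l>0}p_l\bar Z_l$.

Given the counts, the averages are independent and unbiased for the cell means. So the mean squared error is at most
$$
\delta^2\sum_lp_l^2\,\mathbb E\frac{\mathbf 1_{\{n_l>0\}}}{n_l}+R^2J\sum_lp_l^2e^{-np_l}\ \le\ \frac{2\delta^2}{n}+\frac{R^2J^2}{n^2}.
$$
Here we used $\mathbf 1_{\{n_l>0\}}/n_l\le2/(n_l+1)$, the binomial bound $p_l\,\mathbb E(n_l+1)^{-1}\le1/n$, and $s^2e^{-s}\le1$. The number $J$ depends only on $\mathcal K$ and $\delta$, and $\delta$ is arbitrary. ∎
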